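\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}^{-}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
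\newcommand{\poet}{\varepsilon_{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Learning Graphs from Noisy Gaussian Measurements:\\
Graph-by-Graph Trade-offs and a Polynomial-Time Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric matrix $\bY$, supported on an unknown graph with $n$ nodes, is observed through $\bA=\bB\bY+\bZ$. The matrix $\bB$ is Gaussian IID with $m$ rows, and the Gaussian noise has a known variance $\sigma_i^2$ at node $i$. We show that the difficulty of learning an individual graph is governed by the $n$ \emph{balance equations} $\sigma_i^2q_i+\sum_{j\sim i}q_i/(q_i+q_j)=m$. For every graph of degeneracy $d$, whatever its degrees, and for $m\gg d+\ln n$, the optimal unbiased estimate of $Y_{ij}$ has variance $1/(q_i+q_j)$, up to a factor $1+o(1)$ in $m$. Next, suppose that edge weights have magnitude at least a known $w$, and let $k^*$ be the number of measurements at which $w^2\min_{i\ne j}(q_i+q_j)$ reaches $8\ln(1/\delta)$. If $\ln(1/\delta)\gg\ln n$ and $k^*\gg d\ln n+\ln(1/\delta)$, a polynomial-time scheme identifies the topology with error probability $\delta$ from $(1+o(1))k^*$ measurements. No estimator can use asymptotically fewer, even if it is told the graph up to one edge. For bounded degeneracy and bounded signal-to-noise ratio, the two bounds match up to constants for every $\delta\le1/n$. In particular, at constant noise level the sample complexity of a tree can be of order $\ln n$ or of order $\sqrt{n\ln n}$. A second algorithm needs no lower bound on the weights and loses two logarithmic factors.
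\end{abstract}

\section{Introduction}

\subsection{Background}

The currents and voltages of an electrical network are related by its admittance matrix. This matrix is symmetric, and its off-diagonal non-zeros are the lines of the network. Because lines are switched in and out, one would like to learn the matrix from few snapshots. Li, Werner and Low~\cite{LWL} formalized the task as follows. An $n\times n$ symmetric matrix $\bY$ is supported on an unknown graph $G$, and we are given two $m\times n$ matrices satisfying
\begin{equation}\label{eq:model}
\bA=\bB\bY+\bZ,
\end{equation}
where $\bZ$ is noise. They asked for the least $m$ that permits recovery, and for an algorithm attaining it asymptotically. Their main concern was graphs with \emph{high-degree} nodes. The column of such a node is too dense for compressed sensing, but by symmetry its entries can be read from the columns of its neighbors.

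With noise, this use of symmetry has a price. Entries read from the neighbors carry errors. These errors accumulate at the high-degree node, hide its remaining edges, and pass on to the next node. The price therefore depends on the whole graph, and it differs from one entry to another. We study the following problems for Gaussian IID measurements:
\begin{itemize}
\item \textit{Fundamental Trade-offs.} For a given graph, how accurately can each entry be estimated, and how many measurements identify the topology with a given probability of error?
\item \textit{Efficient Recovery.} Can one polynomial-time algorithm, which does not know the graph, attain these limits graph by graph?
\end{itemize}

\begin{remark}
Our results concern real matrices, with $\bB$ observed exactly and with known noise levels. The exact constants are obtained when $m$ is large compared with the degeneracy of $G$, so that noise is the obstacle to recovery. We make no claim about exact constants when $m$ is comparable to the degeneracy. Degrees are unrestricted throughout.
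\end{remark}

\subsection{Related Work}

\subsubsection{Graph Learning from Linear Measurements}
The closest work is~\cite{LWL}. It proves a converse in terms of the entropy of a graph distribution. Its achievability result covers graphs with at most $K$ nodes of degree above $\mu$, and uses a search over subsets of $K$ nodes. The noisy sample complexity bound there assumes $K\le\mu$ and, in our normalization, noise of standard deviation $o(\sqrt m\,n^{-5/2})$. The polynomial-time algorithm there is heuristic. The sketching guarantees of~\cite{DSBN} exclude dense rows and columns.

Solving for a sparse column and substituting it into the others is an old idea. It appears in the estimation of sparse Hessians~\cite{PT} and in the reconstruction of graphs of bounded degeneracy~\cite{BMNRST}. Musco and Ramesh~\cite{MR} recently showed that, for a \emph{known} sparsity pattern, degeneracy determines the number of exact matrix-vector products needed. Their bounds are tight up to a factor of two for recovery, and up to a logarithm for constant-factor approximation in Frobenius norm. Under measurement noise, degeneracy does not determine the sample complexity of topology identification, as the trees in Section~\ref{sec:app} show.

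\subsubsection{System Identification in Power Systems}
The recovery of admittance matrices from phasor data is studied in~\cite{YLAT}. Rin \textit{et al.}~\cite{RSPR} determine the number of noiseless operating points needed for an unrestricted network, for a known tree, and for a network with one line known to be absent. For noisy data they propose a total least squares method and test it numerically.

\subsubsection{Compressed Sensing and Random Matrices}
Noisy support recovery of a single sparse vector is well understood~\cite{Wai,NT}. Our test for one node combines iterative hard thresholding~\cite{BD} with a correction-and-threshold step in the spirit of~\cite{NT}. When the values at the neighbors are held fixed, one balance equation is the effective interference equation of Tse and Hanly~\cite{TH}. We derive a finite-sample version of it from Gordon's comparison theorem~\cite{Gor,TOH}. The coupled system has the form of regularized Bradley--Terry likelihood equations, first studied by Zermelo~\cite{Zer}. What is new is that this system describes~\eqref{eq:model} on arbitrary graphs, although all nodes share the same matrix $\bB$.

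\subsection{Our Contributions}
Let $d$ be the degeneracy of $G$, and let $q$ solve the balance equations~\eqref{eq:balance}.
\begin{enumerate}
\item \textit{Fundamental Trade-offs:} For $m\gg d+\ln n$, Theorem~\ref{thm:var} identifies the optimal variance of every off-diagonal entry as $1/(q_i+q_j)$, up to a factor $1+o(1)$ in $m$. Theorem~\ref{thm:con} turns this into a converse for all estimators. Theorem~\ref{thm:ach} gives a polynomial-time scheme for an unknown graph whose edge weights have a known lower bound.
\item \textit{Sample Complexity of an Individual Graph:} Theorem~\ref{thm:main} expresses the sample complexity through an explicit number $k^*$. It is $(1+o(1))k^*$ when the error probability $\delta$ satisfies $\ln(1/\delta)\gg\ln n$ and $k^*\gg d\ln n+\ln(1/\delta)$. It is $\Theta(k^*)$ for all $\delta\le1/n$ when the degeneracy and the signal-to-noise ratio are bounded. At constant noise level, the latter case includes every radial and every planar network.
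\item \textit{Arbitrary Weights:} Theorem~\ref{thm:iter} replaces the lower bound on the weights by an upper bound on the column norms. It attains the same entrywise accuracy with two extra logarithmic factors in $m$.
\end{enumerate}

\subsection{Outline of the Paper}
Section~\ref{sec:model} gives the model. Section~\ref{sec:trade} introduces the balance equations and states necessary and sufficient conditions for recovery. Section~\ref{sec:sample} derives the sample complexity, and Section~\ref{sec:iter} treats arbitrary weights. The theorems are proved in the appendices.

\section{Model and Definitions}\label{sec:model}

\subsection{Notation}
The $i$-th column of a matrix $\bA$ is $A_i$, and $\bA_{\cU}$ consists of the columns indexed by $\cU$. For a vector $z$, we write $z_{\cU}$ for its restriction to $\cU$, padded with zeros when needed. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. The standard Gaussian tail is $\Psi(t):=\PP(N(0,1)>t)$. The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change. We assume $n\ge16$.

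\subsection{Graphical Model}
Let $G$ be a simple undirected graph on $\cV=\{1,\dots,n\}$, and write $i\sim j$ for adjacency. The graphs $G+ij$ and $G-ij$ agree with $G$ except that the pair $ij$ is, respectively, present and absent. We set $G+ii:=G$.

The \emph{degeneracy} $d$ is the least positive integer such that every nonempty subgraph has a node of degree at most $d$. Equivalently, the nodes can be ordered so that each has at most $d$ later neighbors. Trees have $d=1$ and planar graphs have $d\le5$. The graphs of~\cite{LWL} have $d\le\max\{\mu,K,1\}$.

\begin{definition}[Graph matrices]
$\mathsf S(G)$ is the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $w>0$, the set $\mathsf Y_w(G)$ consists of those $\bY\in\mathsf S(G)$ with $|Y_{ij}|\ge w$ on every edge. Diagonal entries are arbitrary, and weights have no upper bound.
\end{definition}

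\subsection{Linear System of Measurements}
In~\eqref{eq:model}, the entries of $\bB$ are IID $N(0,1)$. The columns $Z_i\sim N(0,\sigma_i^2\bI)$ are independent of each other and of $\bB$, and the levels $\sigma_i>0$ are known. We allow $m>n$. In the grid model of~\cite{LWL}, $\bB$ records fluctuations of the voltages or phase angles, and $\bA$ records those of the injections.

\begin{definition}[Oracle variance]
Fix $\bB$. Among the estimators of $Y_{ij}$ that are linear in $\bA$ and unbiased on $\mathsf S(G+ij)$, let $V_{ij}$ be the least variance. If there is no such estimator, $V_{ij}=\infty$.
\end{definition}

By the Gauss--Markov theorem, $V_{ij}$ is attained by \emph{least squares on} $G+ij$, that is, by minimizing $\sum_l\sigma_l^{-2}\|A_l-\bB X_l\|^2$ over $\bX\in\mathsf S(G+ij)$.

\subsection{Probability of Error and Sample Complexity}
The probability of error of an estimator $\widehat G$ for topology identification is
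\[
\poet(G):=\sup_{\bY\in\mathsf Y_w(G)}\PP(\widehat G\ne G),
\]
where the probability is over $\bB$ and $\bZ$. A constant estimator is perfect on one graph, so the complexity of a graph must be defined against alternatives. We use only the nearest ones.

\begin{definition}[Sample complexity of a graph]\label{def:sample}
$m^*(G,w,\delta)$ is the least $m$ for which some estimator has $\poet(G')\le\delta$ for every graph $G'$ that differs from $G$ in at most one pair. The estimator may depend on $G$ and may use unlimited computation.
\end{definition}

\section{Fundamental Trade-offs}\label{sec:trade}

\subsection{Characterization of a Graph}

\begin{definition}[Balance equations]
For real $k>d$, the \emph{precisions} $q(k)=q^G(k)\in(0,\infty)^n$ are the solution of
\begin{equation}\label{eq:balance}
F_i(q):=\sigma_i^2q_i+\sum_{j\sim i}\frac{q_i}{q_i+q_j}=k,\qquad i\in\cV.
\end{equation}
We put
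\[
v_{ij}(k):=\frac1{q_i(k)+q_j(k)}\quad(i\ne j),\qquad
v_{ii}(k):=\frac1{q_i(k)},\qquad
Q(k):=\min_{i\ne j}\big(q_i(k)+q_j(k)\big).
\]
\end{definition}

The equations have a simple reading. Each node owns $k$ scalar measurements. Each unknown weight uses up one measurement, and its endpoints share this cost in proportion to their precisions. Node $i$ is left with $\sigma_i^2q_i$ measurements for averaging out noise.

We also need a triangular version. Let $\cS$ be an ordered list of nodes, regarded as preceding all other nodes. Let $\cN(i)$ be the set of neighbors of $i$ that lie in $\cS$ and precede $i$. Define $x_i=x_i(k)>0$ recursively, for all $i\in\cV$, by
\begin{equation}\label{eq:rec}
\sigma_i^2x_i+\sum_{l\in\cN(i)}\frac{x_i}{x_i+x_l}=k,
\qquad\text{and put}\qquad
\bM_i:=\sigma_i^2\bI+\sum_{l\in\cN(i)}\frac{B_lB_l^\top}{x_l}.
\end{equation}

\begin{lemma}\label{lem:bal}
For $k>d$, the system~\eqref{eq:balance} has exactly one positive solution. Moreover:
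\begin{enumerate}
\item[(a)] If $x$ is positive and $F_i(x)\le k$ for all $i$, then $x\le q(k)$. If $F_i(x)\ge k$ for all $i$, then $x\ge q(k)$.
\item[(b)] $q(\lambda k)\ge\lambda q(k)$ for $\lambda\ge1$.
\item[(c)] If $G'$ differs from $G$ in at most $t$ pairs, then $q^{G'}(k+t)\ge q^G(k)$.
\item[(d)] If each node $i$ has at most $D$ neighbors outside $\cN(i)$, then $q(k)\le x(k)\le q(k+D)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Variance formula]\label{thm:var}
Let $G$ be any graph, let $0<\epsilon\le1/2$, and suppose that $m\ge C\epsilon^{-2}(d+\ln n)$. With probability at least $1-e^{-c\epsilon^2m}$,
\[
v_{ij}\big((1+\epsilon)m\big)\le V_{ij}\le v_{ij}\big((1-\epsilon)m\big)
\qquad\text{for all }i,j\in\cV.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:bal} and~\ref{app:var}. The main step is to eliminate the nodes one at a time. After each elimination, the cost of an unbiased estimator lies between two block-diagonal quadratic forms. The block of node $i$ is a matrix $\bM_i$, which involves only the columns of $\bB$ indexed by eliminated nodes. This supplies the independence needed for the next elimination, even though the exact cost also depends on the other columns.

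\subsection{Necessary Conditions}

The oracle variances limit all estimators, including nonlinear and biased ones.

\begin{theorem}[Converse]\label{thm:con}
For every graph $G$, every pair $i\ne j$ and every estimator of the topology,
\begin{equation}\label{eq:con1}
\max\{\poet(G-ij),\poet(G+ij)\}\ge\EE\,\Psi\Big(\frac w{2\sqrt{V_{ij}}}\Big).
\end{equation}
For every edge $ij$, every estimator $X_{ij}$ and every $t>0$,
\begin{equation}\label{eq:con2}
\sup_{\bY\in\mathsf Y_w(G)}\PP(|X_{ij}-Y_{ij}|>t)\ge2\,\EE\,\Psi\Big(\frac t{\sqrt{V_{ij}}}\Big).
\end{equation}
Under the assumptions of Theorem~\ref{thm:var}, there is a pair for which the right side of~\eqref{eq:con1} is at least
\begin{equation}\label{eq:con3}
\tfrac12\,\Psi\Big(\tfrac w2\sqrt{Q((1+\epsilon)m)}\Big).
\end{equation}
\end{theorem}

The proof, a standard argument with a diffuse prior, is in Appendix~\ref{app:con}.

\subsection{Sufficient Conditions}

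\textit{1) Recovery Scheme:}
The scheme is given $\bA$, $\bB$, the noise levels, $w$, and a parameter $0<\epsilon\le1/10$. Dividing $\bA$ and the $\sigma_i$ by $w$, we take $w=1$. This multiplies $q$ by $w^2$. For a small absolute constant $c_0$, set
\[
k:=(1-4\epsilon)m,\qquad s:=\lfloor c_0\epsilon^2m/\ln n\rfloor .
\]

\begin{algo}[Peel, prune and refit]\label{alg:main}
\mbox{}

\textit{Step (a): Peeling.} Maintain an ordered list $\cS$ of solved nodes, initially empty, and let $\cR:=\cV\setminus\cS$. Each $l\in\cS$ has a stored number $x_l$, a set $\hT_l$, and estimates $\widehat Y_{lj}$ for $j\in\hT_l$. While $|\cR|\ge2$, perform the following round.
\begin{enumerate}
\item For each $i\in\cR$, take $\cN(i):=\{l\in\cS:i\in\hT_l\}$ and compute $x_i$ and $\bM_i$ from~\eqref{eq:rec}. Then form
\begin{equation}\label{eq:white}
\bW_i:=\Big(\bM_i+\frac{\epsilon m}{x_i}\bI\Big)^{-1},\quad
\Phi:=\frac{\bW_i^{1/2}\bB_{\cR}}{\sqrt{\tr\bW_i}},\quad
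y:=\frac{\bW_i^{1/2}}{\sqrt{\tr\bW_i}}\Big(A_i-\sum_{l\in\cN(i)}B_l\widehat Y_{li}\Big).
\end{equation}
\item Scan $\cR$ in decreasing order of $x_i$, breaking ties by index. Apply Algorithm~\ref{alg:test} to each node until one is accepted. If none is accepted, declare an error.
\item Append the accepted node $i$ to $\cS$. Store $x_i$, $\hT_i:=\hT$ and $\widehat Y_{ij}:=\widehat\beta_j$.
\end{enumerate}

\textit{Step (b): Pruning.} Let $G'$ have the edges $lj$ with $l\in\cS$ and $j\in\hT_l\setminus\{l\}$. Run least squares on $G'$. Let $\widehat G$ consist of the edges whose estimates have magnitude at least $1/2$.

\textit{Step (c): Refitting.} Return $\widehat G$ and the least squares estimate on $\widehat G$.
\end{algo}

\begin{algo}[Test of node $i$ from $(\Phi,y)$]\label{alg:test}
Write $\mathsf D(b):=b+\Phi^\top(y-\Phi b)$ for $b\in\R^{\cR}$.
\begin{enumerate}
\item Start from $b=0$ and repeat $\lceil\log_2(1+\|y\|)\rceil$ times: replace $b$ by $\mathsf D(b)$, keep only its $3s$ entries of largest magnitude, and set to zero those of magnitude at most $1/2$.
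\item Let $\hT:=\{i\}\cup\{j:|\mathsf D(b)_j|\ge1/5\}$. Reject if $|\hT|>2s$.
\item Let $\widehat\beta$ minimize $\|y-\Phi\widehat\beta\|$ among the vectors supported on $\hT$. Accept if $\|\Phi^\top(y-\Phi\widehat\beta)\|_\infty\le1/2$ and fewer than $s$ indices $j\ne i$ have $|\widehat\beta_j|\ge4/5$. Otherwise reject.
\end{enumerate}
\end{algo}

The analysis needs only that the left side of the scalar equation in~\eqref{eq:rec} lies in $[k-1,k]$, so $x_i$ can be found by bisection. The number of arithmetic operations is polynomial in $n$, $m$ and the logarithm of the dynamic range of the input.

\medskip
\textit{2) Analysis of the Scheme:}
Step (a) sees each pair from only one endpoint, which may have just half of the precision $q_i+q_j$. It therefore uses a low threshold. With the required probability, it misses no edge and admits only $O(1/\epsilon)$ false edges in the whole graph. So few graphs $G'$ can arise that Step (b) may reuse all the measurements, now with the full precision $q_i+q_j$.

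\begin{theorem}[Achievability]\label{thm:ach}
Let $G$ be any graph and let $0<\epsilon\le1/10$. Suppose that
\[
L\ge C\epsilon^{-2}\ln n,\qquad m\ge C\epsilon^{-2}(d\ln n+L),\qquad
w^2Q\big((1-5\epsilon)m\big)\ge8L .
\]
Then Algorithm~\ref{alg:main} has $\poet(G)\le e^{-L}$.
\end{theorem}

The proof is in Appendix~\ref{app:ach}. When $\widehat G=G$, the scheme returns least squares on the true graph. Hence it also attains the bound~\eqref{eq:con2} for every edge, up to an additive $e^{-L}$.

\section{Sample Complexity}\label{sec:sample}

\subsection{Sample Complexity of an Individual Graph}
Let $L:=\ln(1/\delta)$ and define
\[
k^*:=\inf\{k>d:\ w^2Q(k)\ge8L\}.
\]
By Lemma~\ref{lem:bal}(b), $k^*$ is finite and every $k>k^*$ satisfies the inequality.

\begin{theorem}[Sample complexity]\label{thm:main}
Let $G$ be any graph, let $\delta\le1/n$, and write $m^*=m^*(G,w,\delta)$.
\begin{enumerate}
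\item[(a)] $ck^*-C(d+\ln n)\le m^*\le C(k^*+d\ln n+L)$.
\item[(b)] If $dw^2=O(\min_i\sigma_i^2)$, then $m^*=\Theta(k^*)$.
\item[(c)] Along any sequence of instances with $\ln n=o(L)$ and $d\ln n+L=o(k^*)$,
\[
m^*=(1+o(1))\,k^* .
\]
\end{enumerate}
All three upper bounds are attained by Algorithm~\ref{alg:main}, which has no knowledge of $G$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The estimator in Definition~\ref{def:sample} is told the graph up to one pair. Part (c) says that, in its regime, learning the entire graph in polynomial time takes asymptotically no more measurements than locating a single switched line whose network has unknown weights.
\end{remark}

\subsection{Applications of Theorem~\ref{thm:main}}\label{sec:app}
In this subsection all noise levels equal $\sigma$, and $\sigma/w$ is a fixed positive constant.

\medskip
\textit{1) Uniformly Random Trees:}

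\begin{corollary}
If $G$ is a uniformly random tree on $\cV$, then $m^*(G,w,1/n)=\Theta(\ln n)$ with probability tending to one.
\end{corollary}

\begin{proof}
Let $d_{\max}$ be the maximum degree. By~\eqref{eq:balance}, $k-d_{\max}\le\sigma^2q_i\le k$. Hence
\[
4\sigma^2L/w^2\le k^*\le4\sigma^2L/w^2+d_{\max}.
\]
By the Pr\"ufer encoding, each degree is one plus a binomial variable of mean below one. So $d_{\max}=O(\ln n)$ with probability tending to one, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\textit{2) Trees with High-Degree Nodes:}
Let $T_{b,h}$ consist of two complete $b$-ary trees of height $h$ whose roots are joined by an edge.

\begin{corollary}
Fix $h\ge1$ and let $b\to\infty$, with $\ln n\le L=o(b)$. Put
\[
k_0:=\big(4\sigma^2b^hL/w^2\big)^{1/(h+1)} .
\]
Then $m^*(T_{b,h},w,\delta)=\Theta(k_0)$. If also $\ln n=o(L)$, then $m^*(T_{b,h},w,\delta)=(1+o(1))k_0$.
\end{corollary}

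\begin{proof}
List the non-root nodes by increasing height, and let $x_{(t)}$ be the value given by~\eqref{eq:rec} at height $t$. Then $\sigma^2x_{(0)}=k$ and
\[
\sigma^2x_{(t+1)}+\frac{b\,x_{(t+1)}}{x_{(t+1)}+x_{(t)}}=k .
\]
Suppose $k\to\infty$ and $k=o(b)$. The equation forces $x_{(t+1)}=o(x_{(t)})$, so its first term is $o(k)$ and $x_{(t+1)}\sim kx_{(t)}/b$. Lemma~\ref{lem:bal}(d) gives $x(k-1)\le q(k)\le x(k)$. The two roots have the smallest values, so $Q(k)\sim2k^{h+1}/(\sigma^2b^h)$. Since $L=o(k_0)$ and $k_0=o(b)$, it follows that $k^*\sim k_0$. Now apply Theorem~\ref{thm:main}(b) and (c).
\end{proof}

For $h=1$ we have $k_0\sim(\sigma/w)\sqrt{2nL}$. Thus two high-degree nodes raise the sample complexity of a tree, at $\delta=1/n$, from order $\ln n$ to order $\sqrt{n\ln n}$. The trees $T_{b,h}$ with different heights have the same degeneracy and the same maximum degree, yet their sample complexities differ by powers of $b$.

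\section{An Algorithm for Arbitrary Weights}\label{sec:iter}

Without a lower bound on the weights, the topology cannot be identified, but every entry can still be estimated. Suppose that a number $\Lambda$ is known with $\|Y_i\|\le\Lambda\sigma_i$ for all $i$. For $0<\delta<1$ and a large absolute constant $C_0$, put
\[
K:=\lceil\log_2(2+\Lambda^2)\rceil,\qquad m_0:=\lfloor m/K\rfloor,\qquad
\gamma:=C_0\sqrt{\ln(nK/\delta)/m_0}.
\]

\begin{algo}[Iterative thresholding]\label{alg:iter}
Start from $\bX=0$ and perform $K$ rounds, each on a fresh batch $(\bA',\bB')$ of $m_0$ rows.
\begin{enumerate}
\item For each $i$, compute $D_i:=A_i'-\bB'X_i$ and $\widehat\rho_i:=\|D_i\|/\sqrt{m_0}$.
\item For each unordered pair, including $i=j$, name its nodes so that $\widehat\rho_i\le\widehat\rho_j$. Replace $X_{ij}$ and $X_{ji}$ by $X_{ij}+\ip{B_j'}{D_i}/m_0$ if this number exceeds $\gamma\widehat\rho_i$ in magnitude, and by zero otherwise.
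\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:iter}
Let $G$ be any graph, and let $\bY\in\mathsf S(G)$ satisfy $\|Y_i\|\le\Lambda\sigma_i$ for all $i$. If $k>d$ and $m\ge CkK\ln(nK/\delta)$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:iter} lies in $\mathsf S(G)$ and satisfies
\[
|X_{ij}-Y_{ij}|\le\sqrt{v_{ij}(k)}\qquad\text{for all }i,j\in\cV .
\]
\end{theorem}

The proof is in Appendix~\ref{app:iter}.

\appendix

\section{Proof of Lemma~\ref{lem:bal}}\label{app:bal}

Order the nodes so that node $i$ has $d_i^+\le d$ later neighbors. The function
\[
f(z):=\sum_i(\sigma_i^2e^{z_i}-kz_i)+\sum_{\text{edges }ij}\ln(e^{z_i}+e^{z_j})
\]
is at least $\sum_i(\sigma_i^2e^{z_i}-(k-d_i^+)z_i)$. Since $k>d$, it tends to infinity with $\|z\|$, so it has a minimizer. There its gradient vanishes, which is~\eqref{eq:balance} with $q_i=e^{z_i}$.

Next let $x$ and $x'$ be positive, with $F_i(x)\le F_i(x')$ for all $i$. Choose $i$ maximizing $x_i/x_i'$. Then $x_i/(x_i+x_j)\ge x_i'/(x_i'+x_j')$ for every $j$, so $x_i>x_i'$ would give $F_i(x)>F_i(x')$. Hence $x\le x'$. This proves uniqueness and (a).

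The other parts follow from (a). For (b), note that $F_i(\lambda q(k))\le\lambda k$. For (c), $G'$ has degeneracy at most $d+t$, and its functions $F_i$ are at most $k+t$ at $q^G(k)$. For (d), note that $k\le F_i(x(k))\le k+D$. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

We use Bernstein's inequality, Gaussian concentration, and the standard bounds on nets and on norms of Gaussian matrices~\cite{Ver}. We also use Gordon's theorem in the following form~\cite{Gor,TOH}. Let a matrix $\bH$ and vectors $g,h$ have independent $N(0,1)$ entries. Let $a$ and $b$ range over compact sets, and let $\psi$ be continuous. Then for every real $t$,
\begin{equation}\label{eq:gordon}
\begin{split}
&\PP\Big(\min_a\max_b\ 2a^\top\bH b+\psi(a,b)<t\Big)\\
&\qquad\le2\,\PP\Big(\min_a\max_b\ 2\|b\|g^\top a+2\|a\|h^\top b+\psi(a,b)\le t\Big).
\end{split}
\end{equation}

\subsection{One Node}

\begin{lemma}\label{lem:rm}
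Let $\bH\in\R^{m\times N}$ and $\Gamma\in\R^{m\times r}$ have independent $N(0,1)$ entries, where $0<\epsilon\le1/2$ and $1\le r\le c\epsilon^2m$. For positive numbers $\alpha,\omega_1,\dots,\omega_N$ and $x$, put
\[
\bM:=\alpha\bI+\sum_l\frac{H_lH_l^\top}{\omega_l},\qquad
\phi(x):=\alpha x+\sum_l\frac x{x+\omega_l}.
\]
Each of the following holds with probability at least $1-Ce^{-c\epsilon^2m}$.
\begin{enumerate}
\item[(a)] If $\phi(x)\le(1-\epsilon)m$, then $\Gamma^\top\bM^{-1}\Gamma\succeq x\bI$.
\item[(b)] If $\phi(x)=(1+\epsilon)m$, then $\Gamma^\top\bM^{-1}\Gamma\preceq x\bI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take further independent standard Gaussian vectors $g\in\R^m$, $h\in\R^N$ and $h'\in\R^r$. Put $t_l:=x/(x+\omega_l)$ and $\chi:=\alpha x+\sum_lt_lh_l^2$. The mean of $\chi$ is $\phi(x)$. Since $t_l\le1$ and $\sum_lt_l^2\le2m$, Bernstein's inequality gives $|\chi-\phi(x)|<\epsilon m/2$ except with probability $2e^{-c\epsilon^2m}$.

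(a) The least eigenvalue of $\Gamma^\top\bM^{-1}\Gamma$ is the minimum, over unit vectors $e\in\R^r$ and all $z\in\R^N$, of
\[
\frac{\|\Gamma e+\bH z\|^2}{\alpha}+\sum_l\omega_lz_l^2
=\max_u\Big\{2u^\top(\Gamma e+\bH z)-\alpha\|u\|^2+\sum_l\omega_lz_l^2\Big\}.
\]
Let $\kappa:=\sqrt{(1-\epsilon/2)m}$. Restrict to $\|z\|\le R$ and $\|u\|\le x\sqrt{1+R^2}/\kappa$. The restriction on $u$ can only lower the value. Apply~\eqref{eq:gordon} to the matrix $[\Gamma,\bH]^\top$. With $\nu:=\sqrt{1+\|z\|^2}$, the auxiliary objective is
\[
2\nu g^\top u+2\|u\|(h'^\top e+h^\top z)-\alpha\|u\|^2+\sum_l\omega_lz_l^2 .
\]
Except with probability $Ce^{-c\epsilon^2m}$, we have $\|g\|-\|h'\|\ge\kappa$ and $\chi<\kappa^2$. On this event, take $u$ in the direction of $g$ with length $\ell:=x\nu/\kappa$. Since $\nu\ge1$, the objective is at least
\begin{align*}
2x\nu^2+2\ell h^\top z-\alpha\ell^2+\sum_l\omega_lz_l^2
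&=x+x\nu^2-\alpha\ell^2+\sum_l\big((x+\omega_l)z_l^2+2\ell h_lz_l\big)\\
&\ge x+x\nu^2-\ell^2\chi/x\\
&=x+x\nu^2(1-\chi/\kappa^2).
\end{align*}
So the auxiliary value exceeds $x$. Therefore the minimum over $\|z\|\le R$ is below $x$ with probability at most $Ce^{-c\epsilon^2m}$. Let $R\to\infty$.

(b) The claim is equivalent to $xu^\top\bM u-\|\Gamma^\top u\|^2\ge0$ for all unit vectors $u$. The left side is at least
\[
\max_{\|z\|\le R}\Big\{2u^\top\bH z-\sum_l\frac{\omega_l}{x}z_l^2+\alpha x-\|\Gamma^\top u\|^2\Big\}.
\]
Condition on $\Gamma$ and apply~\eqref{eq:gordon}, which replaces $2u^\top\bH z$ by $2\|z\|g^\top u+2h^\top z$. If $\|h\|\le R$, we may choose $z_l=t_lh_l$. We have $2\|z\|g^\top u\ge-\|z\|^2-(g^\top u)^2$ and $(1+\omega_l/x)t_l^2=t_l$. Hence the auxiliary value is at least $\chi-\|[g,\Gamma]\|^2$. Except with probability $Ce^{-c\epsilon^2m}$,
\[
\chi>(1+\epsilon/2)m\ge\|[g,\Gamma]\|^2 .
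\]
Average over $\Gamma$ and let $R\to\infty$.
\end{proof}

\subsection{Elimination of Nodes}

A linear statistic of $\bA$ has the form $\sum_l\ip{u_l}{A_l}$ with $u_l\in\R^m$. Given $\bB$, its variance is $\sum_l\sigma_l^2\|u_l\|^2$. In its mean, the coefficient of $Y_{ll}$ is $\ip{u_l}{B_l}$, and the coefficient of $Y_{la}=Y_{al}$ for $a\ne l$ is $\ip{u_l}{B_a}+\ip{u_a}{B_l}$.

Let $\cS$ be an ordered list, and fix $u=(u_a)_{a\notin\cS}$. Define $E_{\cS}(u)$ as the least variance over all $(u_l)_{l\in\cS}$ for which the coefficients of $Y_{ll}$ and $Y_{la}$ vanish whenever $l\in\cS$ and $a\sim l$.

Fix $i\ne j$. Take an order in which each node has at most $d$ later neighbors, and move $i$ and $j$ to the end. Each node now has at most $d+2$ later neighbors. Let $x^\pm$ and $\bM^\pm$ be given by~\eqref{eq:rec} with $k=(1\pm\epsilon/2)m$, for the list of all nodes other than $i,j$. For $l\notin\{i,j\}$, let $\Gamma_l$ consist of $B_l$ and the columns of the later neighbors of $l$. Put $\Gamma_i=\Gamma_j=[B_i,B_j]$.

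For every $l$, the matrix $\Gamma_l$ is independent of $\bM_l^\pm$, because they involve different columns of $\bB$ and the numbers $x^\pm$ are deterministic. By Lemma~\ref{lem:rm} with $\epsilon/2$, except with probability $Cne^{-c\epsilon^2m}$,
\begin{equation}\label{eq:good}
\Gamma_l^\top(\bM_l^-)^{-1}\Gamma_l\succeq x_l^-\bI
\quad\text{and}\quad
\Gamma_l^\top(\bM_l^+)^{-1}\Gamma_l\preceq x_l^+\bI
\qquad\text{for all }l .
\end{equation}
We claim that on this event, every initial segment $\cS$ of the list satisfies
\begin{equation}\label{eq:sandwich}
\sum_{a\notin\cS}u_a^\top\bM^+_{a,\cS}u_a\le E_{\cS}(u)\le\sum_{a\notin\cS}u_a^\top\bM^-_{a,\cS}u_a
\qquad\text{for all }u,
\end{equation}
where $\bM^\pm_{a,\cS}:=\sigma_a^2\bI+\sum_{l\in\cS,\,l\sim a}B_lB_l^\top/x_l^\pm$.

For empty $\cS$, both inequalities are equalities. Suppose they hold for $\cS$, and let $l$ be the next node, so that $\bM^\pm_{l,\cS}=\bM_l^\pm$. We obtain $E_{\cS\cup\{l\}}$ by minimizing $E_{\cS}$ over $u_l$ subject to $\Gamma_l^\top u_l=e$. Here $e_l=0$, and $e_a=-\ip{u_a}{B_l}$ for each later neighbor $a$ of $l$. For positive definite $\bM$,
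\begin{equation}\label{eq:minquad}
\min\{u_l^\top\bM u_l:\ \Gamma_l^\top u_l=e\}=e^\top(\Gamma_l^\top\bM^{-1}\Gamma_l)^{-1}e .
\end{equation}
By~\eqref{eq:good}, this is at least $\|e\|^2/x_l^+$ for $\bM=\bM_l^+$, and at most $\|e\|^2/x_l^-$ for $\bM=\bM_l^-$. Since $\|e\|^2=\sum_a\ip{u_a}{B_l}^2$, these are exactly the terms added to the remaining blocks when $l$ joins $\cS$. This proves~\eqref{eq:sandwich}.

Now take $\cS=\cV\setminus\{i,j\}$. Then $V_{ij}$ is the minimum of $E_{\cS}(u_i,u_j)$ subject to $\Gamma_i^\top u_i=(0,t)^\top$ and $\Gamma_j^\top u_j=(1-t,0)^\top$ for some real $t$. The minimum of $t^2/x_i+(1-t)^2/x_j$ over $t$ is $1/(x_i+x_j)$. So~\eqref{eq:good}--\eqref{eq:minquad} give
\[
\frac1{x_i^++x_j^+}\le V_{ij}\le\frac1{x_i^-+x_j^-}.
\]
For a diagonal entry, move only $i$ to the end, and use $\Gamma_i=B_i$ with the constraint $\ip{u_i}{B_i}=1$. This gives $1/x_i^+\le V_{ii}\le1/x_i^-$.

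Since $d+2\le\epsilon m/2$, Lemma~\ref{lem:bal} yields $x^-\ge q((1-\epsilon)m)$ and $x^+\le q((1+\epsilon)m)$. The total failure probability over all pairs is at most $Cn^3e^{-c\epsilon^2m}$. By the assumption on $m$, this is at most $e^{-c\epsilon^2m}$ for a smaller $c$. \qed

\section{Proof of Theorem~\ref{thm:con}}\label{app:con}

Divide each $A_l$ by $\sigma_l$ and stack the results. Given $\bB$, the observation is $\bH\theta+Y_{ij}h+\xi$. Here $\xi$ is standard Gaussian, $\theta$ lists the diagonal entries and the weights of $G-ij$, and $\bH$ and $h$ depend only on $\bB$. By definition,
\[
V_{ij}=\min\{\|u\|^2:\bH^\top u=0,\ h^\top u=1\}.
\]
Thus $1/V_{ij}$ is the squared distance from $h$ to the range of $\bH$. In particular,
\begin{equation}\label{eq:trivial}
1/V_{ij}\le\|h\|^2=\|B_j\|^2/\sigma_i^2+\|B_i\|^2/\sigma_j^2 .
\end{equation}

Draw $\theta\sim N(0,\tau^2\bI)$ independently of $\bB$. Given $\bB$ and $Y_{ij}$, the observation is Gaussian with mean $Y_{ij}h$ and covariance $\bI+\tau^2\bH\bH^\top$. As $\tau\to\infty$,
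\[
I_\tau:=h^\top(\bI+\tau^2\bH\bH^\top)^{-1}h\longrightarrow1/V_{ij}.
\]
If $Y_{ij}$ is uniform on $\{0,w\}$, the Bayes error for deciding its value is $\EE\,\Psi(w\sqrt{I_\tau}/2)$. If $Y_{ij}\sim N(0,\tau^2)$, its posterior is Gaussian with variance $1/(\tau^{-2}+I_\tau)$. In that case every estimator errs by more than $t$ with probability at least $2\,\EE\,\Psi(t\sqrt{\tau^{-2}+I_\tau})$.

The probability that some Gaussian weight has magnitude below $w$ tends to zero as $\tau\to\infty$. Dominated convergence now gives~\eqref{eq:con1} and~\eqref{eq:con2}. For~\eqref{eq:con3}, take the pair attaining $Q((1+\epsilon)m)$, and note that the event of Theorem~\ref{thm:var} has probability at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Throughout this appendix, $w=1$ and $\eta:=10^{-3}$.

\subsection{The Test of One Node}

\begin{lemma}\label{lem:test}
Let $s\ge200$ and $L\ge C\ln n$. Let $y=\Phi\beta+\zeta$, where $\Phi$ and $\beta\in\R^{\cR}$ are fixed, and $\zeta$ is centered Gaussian with covariance at most $\bI/(4L)$. Put $\cT:=\supp\beta\cup\{i\}$, and suppose that $|\beta_j|\ge1$ on $\cT\setminus\{i\}$. Suppose also that
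\begin{equation}\label{eq:rip}
|\ip{\Phi a}{\Phi a'}-\ip a{a'}|\le\eta\|a\|\|a'\|
\end{equation}
on every subspace spanned by $\beta$ and at most $9s$ coordinate vectors. Then, with probability at least $1-e^{-1.1L}$, Algorithm~\ref{alg:test} has the following properties.
\begin{enumerate}
\item[(i)] It accepts if $|\cT|\le s$.
\item[(ii)] If it accepts, then $\cT\subseteq\hT$ and $|\hT\setminus\cT|\le112$.
\item[(iii)] If it accepts, and $\hT\ne\cT$ or $|\cT|>s$, then $|\widehat\beta_j-\beta_j|\ge1/6$ for some $j\in\hT\setminus\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a bound on noise. Consider a centered Gaussian vector of dimension at most $p$ with covariance at most $\bI/(2L)$. Except with probability $e^{-3L}n^{-2p}$, its norm is at most
\begin{equation}\label{eq:noise}
(2L)^{-1/2}\big(\sqrt p+\sqrt{6L+4p\ln n}\big)\le2+\eta\sqrt p .
\end{equation}
So, except with probability $e^{-3L}$, the bound holds simultaneously for a family containing at most $n^p$ such vectors for each $p\ge1$.

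\textit{Case 1: $|\cT|>3s$.} We show that the test rejects. Apply~\eqref{eq:noise} to the projections of $\Phi^\top\zeta$ onto the subspaces spanned by $\beta$ and at most $2s$ coordinate vectors. Their covariances are small enough by~\eqref{eq:rip}. We may therefore assume that, for all $a'$ in these subspaces,
\[
|\ip{\Phi a'}\zeta|\le(2+\eta\sqrt{2s+1})\|a'\|\le\tfrac14\sqrt s\,\|a'\| .
\]
Suppose $|\hT|\le2s$, and let $a$ be the part of $\beta$ outside $\hT$. It has more than $s$ non-zeros, each of magnitude at least one. Hence $\|a\|\ge\sqrt s$ and $\|a\|_1\le\|a\|^2$. The component of $\Phi a$ orthogonal to the columns in $\hT$ equals $\Phi a'$ for some $a'$ that agrees with $a$ outside $\hT$. Thus $\|a'\|\ge\|a\|$, and
\[
\ip a{\Phi^\top(y-\Phi\widehat\beta)}=\ip{\Phi a'}{\Phi a'+\zeta}
\ge(\tfrac34-\eta)\|a'\|^2>\tfrac12\|a\|_1 .
\]
So $\|\Phi^\top(y-\Phi\widehat\beta)\|_\infty>1/2$, and the test rejects.

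\textit{Case 2: $|\cT|\le3s$.} Let $\beta^\circ$ be the least squares estimate on $\cT$, and put $z:=\mathsf D(\beta^\circ)-\beta$. Then
\[
z_{\cT}=\beta^\circ-\beta=(\Phi_{\cT}^\top\Phi_{\cT})^{-1}\Phi_{\cT}^\top\zeta,
\qquad z_j=\ip{\Pi\Phi_j}\zeta\quad(j\notin\cT),
\]
where $\Pi$ projects onto the orthogonal complement of the columns in $\cT$. The two kinds of coefficient vectors are orthogonal to each other. By~\eqref{eq:rip}, $z_{\cU}$ therefore has covariance at most $\bI/(4L(1-\eta))$ whenever $|\cU|\le3s$. Except with probability $2ne^{-1.12L}+e^{-3L}\le e^{-1.1L}$, we get
\begin{equation}\label{eq:z}
\|z\|_\infty\le\tfrac34,\qquad
\|z_{\cU}\|\le2+\eta\sqrt{|\cU|}\quad\text{whenever }|\cU|\le3s .
\end{equation}
The rest of the argument is deterministic. For every $b$,
\begin{equation}\label{eq:D}
\mathsf D(b)=\beta+z+(\bI-\Phi^\top\Phi)(b-\beta^\circ).
\end{equation}

Let $b$ and $b'$ be consecutive iterates. Put $h:=b-\beta^\circ$, $h':=b'-\beta^\circ$, $\cU:=\supp b'$, $p:=|\cU\setminus\cT|$ and $p':=|\cT\setminus\cU|$. Among $3s$-sparse vectors, $b'$ minimizes $\|b'-\mathsf D(b)\|^2+\frac14|\supp b'|$. Compare it with $\beta^\circ$, and use~\eqref{eq:rip}, \eqref{eq:z} and~\eqref{eq:D}. This gives
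\[
\|h'\|^2+\frac p4\le2\ip{h'}{\mathsf D(b)-\beta^\circ}+\frac{p'}4
\le2\|h'\|\big(2+\eta\sqrt p+\eta\|h\|\big)+\frac{p'}4 .
\]
On $\cT\setminus\cU$ we have $h'=-\beta-z$, so
\[
\sqrt{p'}-1\le\|\beta_{\cT\setminus\cU}\|\le\|h'\|+2+\eta\sqrt{p'} .
\]
Hence $p'/4\le0.26(\|h'\|+3)^2$. Also $2\eta\|h'\|\sqrt p\le p/4+4\eta^2\|h'\|^2$. Together these yield
\[
(1-4\eta^2)\|h'\|^2\le\|h'\|(4+2\eta\|h\|)+0.26(\|h'\|+3)^2 .
\]
If $\|h'\|\ge10$, it follows that $0.16\|h'\|\le2\eta\|h\|$. So $\|h'\|\le\max\{10,\|h\|/2\}$ in every case. Initially $\|h\|=\|\beta^\circ\|\le2\|y\|$, so the last iterate has $\|b-\beta^\circ\|\le10$. By~\eqref{eq:rip} and~\eqref{eq:D},
\begin{equation}\label{eq:close}
\|\mathsf D(b)-\beta-z\|_\infty\le0.01 .
\end{equation}

On $\cT\setminus\{i\}$ this gives $|\mathsf D(b)_j|\ge0.24$, so $\cT\subseteq\hT$. On $\cF:=\hT\setminus\cT$ it gives $|z_j|\ge0.19$. A set of $113$ such indices would violate~\eqref{eq:z}, so $|\cF|\le112$. This proves (ii).

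Next, $\widehat\beta-\beta^\circ=(\Phi_{\hT}^\top\Phi_{\hT})^{-1}z_{\cF}$ has norm at most $3$. So~\eqref{eq:close} also holds with $\widehat\beta$ in place of $b$. The vector $\mathsf D(\widehat\beta)$ equals $\widehat\beta$ on $\hT$, and equals $\Phi^\top(y-\Phi\widehat\beta)$ elsewhere. Since $|z_j|\le0.21$ outside $\hT$, we obtain
\[
\|\Phi^\top(y-\Phi\widehat\beta)\|_\infty\le0.22,\qquad
0.18\le|\widehat\beta_j|\le0.76\quad(j\in\cF).
\]
If $|\cT|\le s$, all the conditions for acceptance now hold, which proves (i). If $\cF$ is nonempty, any $j\in\cF$ satisfies (iii). If $|\cT|>s$ and the test accepts, some $j\in\cT\setminus\{i\}$ has $|\widehat\beta_j|<4/5$, and this $j$ satisfies (iii).
\end{proof}

\subsection{Histories}

The decisions of Step (a) depend on the data. We list in advance a small set of possible sequences of decisions, analyze each of them, and then show that the actual run stays in the set.

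Put $J:=\lceil36/\epsilon\rceil$. The assumptions give $s\ge\max\{d+2,200\}$ and $112J+1\le\epsilon m$. A \emph{history} is a sequence of pairs $(l,\hT_l)$, one for each completed round. It determines $\cS$, $\cR$, the numbers $x_i$ and the next scanning order, without reference to $\bB$ or $\bZ$. For $i\in\cR$, let $\cT_i$ consist of $i$ and its neighbors in $\cR$ in the true graph. Call $i$ \emph{eligible} if $|\cT_i|\le s$.

A round is \emph{regular} if it selects the first eligible node $l$ of the scan and stores $\hT_l=\cT_l$. A history is \emph{admissible} if it has at most $J$ irregular rounds, and in each of its rounds:
\begin{itemize}
\item the selected node $l$ comes no later in the scan than the first eligible node;
\item $\cT_l\subseteq\hT_l\subseteq\cR$, with $|\hT_l\setminus\cT_l|\le112$ and $|\hT_l|\le2s$.
\end{itemize}
An admissible history is specified by its length and by the position, node and extra indices of each irregular round. So there are at most $n^{CJ}$ of them.

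An admissible history contains at most $112J$ false edges. Its vector $x$, with stored values on $\cS$ and current values on $\cR$, therefore has $F_i(x)\ge k-1-112J\ge(1-5\epsilon)m$ for all $i$. By Lemma~\ref{lem:bal}(a), $x\ge q((1-5\epsilon)m)$. Since $Q((1-5\epsilon)m)\ge8L$, there is a node $o$ such that $x_i\ge4L$ for all $i\ne o$. If $|\cR|\ge2$, some node of $\cR\setminus\{o\}$ has at most $d+1$ neighbors in $\cR$, and is thus eligible. Consequently,
\begin{equation}\label{eq:xlarge}
x_i\ge4L\quad\text{for every node of the scan up to and including the first eligible one.}
\end{equation}

\subsection{Estimates for a Fixed History}

Fix an admissible history. Define $\bW_i$, $\Phi$, $y$ and $\widehat Y_{lj}$ by the formulas of the scheme, with the decisions prescribed by this history. In each round, $\bW_i$ is a function of $\bB_{\cS}$, so it is independent of $\bB_{\cR}$.

\medskip
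\textit{The design.} Apply Lemma~\ref{lem:rm}(a) to $\bW_i^{-1}$, for which $\alpha=\sigma_i^2+\epsilon m/x_i$. Its hypothesis holds at $(1+\epsilon)x_i$, because
\[
\phi((1+\epsilon)x_i)\le(1+\epsilon)\phi(x_i)\le(1+\epsilon)(k+\epsilon m)\le(1-\epsilon)m .
\]
For each selected node $l$, put $\Gamma_l:=\bB_{\hT_l}$. Except with probability $Ce^{-c\epsilon^2m}$, we obtain
\begin{equation}\label{eq:slack}
\Gamma_l^\top\bW_l\Gamma_l\succeq(1+\epsilon)x_l\bI .
\end{equation}

Now let $i\in\cR$, and let $g$ be an independent standard Gaussian vector. By the same lemma, the event $g^\top\bW_ig<(1+\epsilon)x_i$ has probability at most $Ce^{-c\epsilon^2m}$. Whenever $\tr\bW_i<x_i$, Markov's inequality gives this event conditional probability at least $\epsilon/2$. So $\tr\bW_i\ge x_i$ except with probability $C\epsilon^{-1}e^{-c\epsilon^2m}$.

When $\tr\bW_i\ge x_i$, we have $\|\bW_i\|/\tr\bW_i\le1/(\epsilon m)$. For a fixed unit vector $a$, the variable $\|\Phi a\|^2$ is conditionally distributed as $g^\top\bW_ig/\tr\bW_i$. By Bernstein's inequality, it is within $\eta/2$ of one except with probability $2e^{-c\epsilon m}$. Let $\beta:=(Y_{ji})_{j\in\cR}$, and take a $1/4$-net of the unit sphere in each subspace appearing in Lemma~\ref{lem:test}. The nets have at most $e^{Cs\ln n}$ points in total. For small $c_0$, a union bound gives~\eqref{eq:rip} except with probability $2e^{-c\epsilon m}$.

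\medskip
\textit{The noise.} Put $\Delta_{lj}:=\widehat Y_{lj}-Y_{lj}$, and for $i\in\cR$ put
\[
\xi_i:=Z_i-\sum_{l\in\cN(i)}B_l\Delta_{li}.
\]
The history misses no true edge. So the last factor of $y$ in~\eqref{eq:white} equals $\bB_{\cR}\beta+\xi_i$, and for a selected node $l$,
\[
(\Delta_{lj})_{j\in\hT_l}=(\Gamma_l^\top\bW_l\Gamma_l)^{-1}\Gamma_l^\top\bW_l\,\xi_l .
\]
Given $\bB$, all these variables are linear in $\bZ$, so they are centered and jointly Gaussian. Suppose that~\eqref{eq:slack} holds for the selected nodes. We claim that for all vectors $u_i$ ($i\in\cR$) and all numbers $a_{lj}$ ($l\in\cS$, $j\in\hT_l\setminus\{l\}$),
\begin{equation}\label{eq:cov}
\Var\Big(\sum_{i\in\cR}\ip{u_i}{\xi_i}+\sum_{l,j}a_{lj}\Delta_{lj}\ \Big|\ \bB\Big)
\le\sum_{i\in\cR}u_i^\top\bM_iu_i+\frac1\epsilon\sum_{l,j}\frac{a_{lj}^2}{x_l}.
\end{equation}

This is an equality for empty $\cS$. Selecting $l$ subtracts $B_l\Delta_{lj}$ from $\xi_j$ for each $j\in\hT_l\setminus\{l\}$. So the total coefficient of $\Delta_{lj}$ in the new statistic is $e_j:=a_{lj}-\ip{u_j}{B_l}$. Put $e_l:=0$ and $u_l:=\bW_l\Gamma_l(\Gamma_l^\top\bW_l\Gamma_l)^{-1}e$. Then $\sum_je_j\Delta_{lj}=\ip{u_l}{\xi_l}$, so the claim for the previous round applies to the new statistic. By $\bM_l\preceq\bW_l^{-1}$ and~\eqref{eq:slack},
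\[
u_l^\top\bM_lu_l\le e^\top(\Gamma_l^\top\bW_l\Gamma_l)^{-1}e
\le\frac{\|e\|^2}{(1+\epsilon)x_l}
\le\frac1{x_l}\sum_{j\in\hT_l\setminus\{l\}}\Big(\ip{u_j}{B_l}^2+\frac{a_{lj}^2}\epsilon\Big).
\]
The last step uses $(a-t)^2\le(1+\epsilon)(t^2+a^2/\epsilon)$. The final expression consists of exactly the new terms on the right side of~\eqref{eq:cov}. This proves the claim by induction.

\medskip
\textit{Three consequences.} For the first two, condition on a matrix $\bB$ that satisfies the design bounds above.
\begin{enumerate}
\item[(1)] By~\eqref{eq:cov}, $\xi_i$ has covariance at most $\bM_i\preceq\bW_i^{-1}$. So the noise $y-\Phi\beta$ has covariance at most $\bI/\tr\bW_i\preceq\bI/x_i$. By~\eqref{eq:xlarge}, Lemma~\ref{lem:test} applies to each node of the next scan, up to the first eligible one. Its conclusions hold for all these nodes except with probability $ne^{-1.1L}$.

\item[(2)] Suppose the history has $J$ irregular rounds. Choose an index $j\in\hT_l\setminus\{l\}$ and a sign in each of them. By~\eqref{eq:cov} and~\eqref{eq:xlarge}, the signed sum of the $J$ errors $\Delta_{lj}$ has variance at most $J/(4\epsilon L)$. It reaches $J/6$ with probability at most $e^{-\epsilon JL/18}\le e^{-2L}$. So, except with probability $(2n)^Je^{-2L}$, some irregular round has $|\Delta_{lj}|<1/6$ for all $j\in\hT_l\setminus\{l\}$.

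\item[(3)] Suppose the history is complete. Its graph $G'$ contains $G$ and has at most $112J$ other edges. The assumptions on $m$ and $L$ allow us to apply Theorem~\ref{thm:var} to $G'$. By Lemma~\ref{lem:bal}(b) and (c),
\[
Q^{G'}((1-\epsilon)m)\ge Q^G((1-2\epsilon)m)\ge8(1+\epsilon)L .
\]
Hence least squares on $G'$ estimates every edge weight with error below $1/2$, except with probability $e^{-c\epsilon^2m}+n^2e^{-(1+\epsilon)L}$. In that case Step (b) returns $G$.
\end{enumerate}

\subsection{The Actual Run}

Take a union bound over all admissible histories. The total probability of the exceptional events is at most
\[
n^{CJ}\big(\epsilon^{-1}e^{-c\epsilon^2m}+e^{-(1+\epsilon)L}\big)\le e^{-L},
\]
because $J=O(1/\epsilon)$, $L\ge C\epsilon^{-2}\ln n$ and $m\ge C\epsilon^{-2}L$. Assume that none of these events occurs.

Suppose the run has so far followed an admissible history with fewer than $J$ irregular rounds. The quantities it computes are then those of that fixed history. By (1) and Lemma~\ref{lem:test}(i)--(ii), the next round selects a node and produces an admissible history. By Lemma~\ref{lem:test}(iii), every irregular round of the run has an off-diagonal error of magnitude at least $1/6$. By (2), the new history again has fewer than $J$ irregular rounds. By induction, Step (a) ends with a complete admissible history, and (3) gives $\widehat G=G$. \qed

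\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three observations. First, an estimator can discard rows, so the requirement of Definition~\ref{def:sample} can be met for every $m\ge m^*$. Second, since $\delta\le1/16$, the inequality $\frac12\Psi(t)\le\delta$ implies $t^2\ge cL$. Third, a graph $G'$ that differs from $G$ in at most one pair has degeneracy at most $d+1$, and $Q^{G'}(k+1)\ge Q^G(k)$.

(a) Let $m:=\max\{m^*,\lceil C(d+\ln n)\rceil\}$. The bound~\eqref{eq:con3} with $\epsilon=1/2$ gives $w^2Q(3m/2)\ge cL$. By Lemma~\ref{lem:bal}(b), $k^*\le Cm$, which is the lower bound.

For the upper bound, take $\epsilon=1/10$ and $L':=C_1L$. Since $L\ge\ln n$, a large constant $C_1$ makes $L'$ satisfy the first condition of Theorem~\ref{thm:ach}. If $m\ge C(k^*+d\ln n+L)$, the second condition holds for every $G'$ as above. So does the third, because
\[
w^2Q^{G'}(m/2)\ge w^2Q^G(2C_1k^*)\ge C_1w^2Q^G(2k^*)\ge8L' .
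\]

(b) Put $\sigma:=\min_i\sigma_i$. Since $\sigma^2q_i(k)\le k$, we have $k^*\ge4\sigma^2L/w^2$. By~\eqref{eq:trivial} and Markov's inequality, $1/V_{ij}\le4m/\sigma^2$ with probability at least $1/2$. Then~\eqref{eq:con1} gives $m^*\ge c\sigma^2L/w^2$. Under the hypothesis, both $k^*$ and $m^*$ are therefore $\Omega(dL)$. This absorbs the additive terms in (a).

(c) Fix $0<\epsilon\le1/50$. If $m=\lceil(1+7\epsilon)k^*\rceil$, then eventually $(1-5\epsilon)m-1>k^*$. All conditions of Theorem~\ref{thm:ach} then hold eventually, for every $G'$ as above. So $m^*\le m$.

If $m=\lfloor(1-3\epsilon)k^*\rfloor$, then eventually Theorem~\ref{thm:var} applies and $d<(1+\epsilon)^2m<k^*$. By Lemma~\ref{lem:bal}(b), $w^2Q((1+\epsilon)m)<8L/(1+\epsilon)$. By~\eqref{eq:con3}, every estimator has, for some $G'$,
\[
\poet(G')\ge\tfrac12\Psi\big(\sqrt{2L/(1+\epsilon)}\big)=e^{-(1+o(1))L/(1+\epsilon)}>\delta .
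\]
So $m^*>m$. Since $\epsilon$ is arbitrary, $m^*/k^*\to1$. \qed

\section{Proof of Theorem~\ref{thm:iter}}\label{app:iter}

Condition on the earlier rounds. Put $\Delta:=\bY-\bX$ and $\rho_i^2:=\sigma_i^2+\|\Delta_i\|^2$. The entries of $D_i$ are IID $N(0,\rho_i^2)$. The quantity $\ip{B_j'}{D_i}/m_0$ is an average of independent products of two Gaussians, and has mean $\Delta_{ij}$. By Bernstein's inequality, except with probability $\delta/K$, all $i$ and $j$ satisfy
\[
\rho_i^2/2\le\widehat\rho_i^{\,2}\le2\rho_i^2,\qquad
|\ip{B_j'}{D_i}/m_0-\Delta_{ij}|\le\gamma\widehat\rho_i .
\]
Assume this in every round. The new estimate vanishes wherever $\bY$ does, and its error $\Delta'$ satisfies
\[
(\Delta'_{ij})^2\le4\gamma^2\min\{\widehat\rho_i^{\,2},\widehat\rho_j^{\,2}\}
\le8\gamma^2\min\{\rho_i^2,\rho_j^2\}.
\]

Write $q=q(k)$. The assumption on $m$ gives $64\gamma^2k\le1$. Suppose that $\rho_i^2\le\theta k/q_i$ for all $i$, where $\theta\ge4$. Then, for all $i$ and $j$ including $i=j$,
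\begin{equation}\label{eq:step}
(\Delta_{ij}')^2\le\frac{16\gamma^2\theta k}{q_i+q_j}\le\frac\theta{4(q_i+q_j)} .
\end{equation}
Dividing~\eqref{eq:balance} by $q_i$ gives $\sigma_i^2+\sum_{j\sim i}1/(q_i+q_j)=k/q_i$. Since $k\ge1$, it follows that
\[
\sigma_i^2+\|\Delta_i'\|^2\le\frac{\theta k}{4q_i}+\frac\theta{8q_i}\le\frac\theta2\cdot\frac k{q_i}.
\]
Thus each round halves $\theta$. Initially $\rho_i^2\le(1+\Lambda^2)\sigma_i^2\le2^{K+1}k/q_i$. The last round therefore starts with $\theta=4$, and~\eqref{eq:step} gives the claim. \qed

\end{document}
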